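\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{^{\top}}

\title{Exact Simulation of First Passage for Correlated Brownian Motions\\ in Near-Linear Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first time at which one of $m$ correlated Brownian motions reaches its
barrier is a basic quantity in sequential analysis, models of choice and credit
risk. Its distribution is not explicitly known for general $m$. We give an exact
sampler for this time and for the position at that time. The motions are driven
by $d$ independent factors and have constant drift and covariance, and the
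barriers are linear in time. With unit-cost real arithmetic, the expected cost is
$O\{md\log^5(2md)\}$, and the implied constant is absolute. The bound holds for
all barriers, drifts and correlations, singular ones included, and for a finite
or infinite horizon. For dense input it is optimal up to the logarithmic factor.
Equivalently, the Brownian exit distribution of any convex polyhedron can be
sampled exactly for the price of polylogarithmically many Euler steps. The
construction starts from the random ray behind the chord sampler for the Poisson
kernel of the ball. Bent into a parabola and completed by a Bessel bridge, the ray
becomes a proposal that is accepted with probability exactly $1/4$ at each use.
Exact samplers follow for the exit of a Brownian bridge, at the same cost, and for
the whole vector of $m$ passage times, at $m$ times that cost.
\end{abstract}

\section{Introduction}

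Many stochastic models stop when one of several dependent processes reaches a
threshold. Examples are sequential tests of several hypotheses, diffusion models
of choice among many alternatives \citep{McMillenHolmes2006}, structural models
of correlated default \citep{Zhou2001} and barrier options on several assets
\citep{Shevchenko2003}. In the standard versions of these models, the stopping
time is the exit time of a Brownian motion with drift from a convex polyhedron.
The likelihood is rarely available, so inference and prediction depend on a
generator.

For one barrier, the inverse Gaussian generator of \citet{Michael1976} settles the
matter. Two barriers form a wedge, for which there are Bessel series
\citep{Iyengar1985,Metzler2010} and exact samplers \citep{Bras2023}. For more
barriers one usually accepts a bias. The common choices are time discretization
with a half-space correction \citep{Gobet2000}, an approximate joint distribution
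\citep{Kao2016}, and the walk on spheres \citep{Muller1956,Binder2012}. The last of
these stops near the boundary, and the bound of \citet{Beznea2022} on its number of
steps in a convex domain grows at least linearly with the dimension. The walk on
rectangles \citep{Deaconu2006} can end exactly on a flat face, after a number of
steps that depends on the domain. Certified approximations of the Brownian path
\citep{Beskos2012,BlanchetChen2015} can decide crossing events without error. They
have led to exact samplers for reflected Brownian motion and multivariate
diffusions at a fixed time, originally with infinite expected cost
\citep{BlanchetMurthy2018,BlanchetZhang2020}. See \citet{BlanchetJinLiu2026} for
recent work on diffusions and their bridges. We know of no published exact sampler
for the exit from a general polyhedron whose cost is nearly linear in the size of
the input.

For the ball there is a very simple answer. Its exit distribution is the Poisson
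kernel-based distribution, and \citet{SablicaHornik2026} showed that a random chord
through the starting point and a Bernoulli draw generate it in $O(d)$ operations,
wherever that point lies. The identity behind this goes back to
\citet{Malmheden1934} and relies on the geometry of the sphere. It suggests a
broader question: is an exact Brownian exit about as cheap as intersecting one
random line with the boundary, even when the exit density is unknown?

We show that for convex polyhedra it is, up to logarithms. With $m$ faces in
dimension $d$, the exit time and position can be sampled exactly in an expected
$O\{md\log^5(2md)\}$ real-number operations, for any constant drift and any
horizon (Theorem~\ref{thm:main}). No angle, distance or condition number enters
the bound. If the path never leaves, the sampler reports this. Without drift, the
bound improves to $O\{N\log^3(2m)\}$, where $N$ is $d$ plus the number of nonzero
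entries in the face normals (Theorem~\ref{thm:cost}).

The argument has three parts. A random parabolic ray proposes the time and place of
exit, with an acceptance probability that does not depend on the polyhedron. An
exact acceptance test then looks at $O\{\log^3(2m)\}$ points of the path on average,
even when faces almost coincide. Finally, a schedule handles faces that the drift
carries the path away from, and consults each face on only logarithmically many
time scales.

Several ingredients are borrowed. Without drift, the proposed position is the
ray-hitting point in Lemma~1 of \citet{SablicaHornik2026}, with a polyhedron in
place of the ball. For one barrier, the proposed time solves the quadratic equation
of \citet{Michael1976}. Bounding an exit density by that of a supporting half-space
is the tangent approximation of sequential analysis \citep{Lerche1986}. To certify
the path we use the record-breaker device of \citet{BlanchetChen2015} and the method
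of \citet{Karp1989} for sampling a union of events.

\section{The first-passage distribution and the cost model}

Let $W$ be a standard Brownian motion in $\R^d$, started at zero, and put
\begin{equation}\label{eq:model}
  S_j(t)=h_j+\mu_jt+n_j\tr W_t,\qquad j=1,\dots,m,
\end{equation}
with $h_j>0$, $\mu_j\in\R$ and $\norm{n_j}=1$. We call the triple $(h_j,\mu_j,n_j)$ a
face. The correlations $n_i\tr n_j$ are unrestricted. Any Brownian motion with
constant coefficients and linear barriers takes this form after each row of a
factor of its covariance matrix is normalized. Let $\tau_j$ be the first zero of
$S_j$, let $\tau_0=H\in(0,\infty]$ be a fixed horizon, and put
$\tau=\min_{0\le j\le m}\tau_j$. The task is to generate $\tau$ and, when it is finite,
$W_\tau$.

We charge one unit for an arithmetic operation or comparison on real numbers, for a
square root, exponential, logarithm or integer part, and for a uniform or normal
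variate. Let $N$ be $d$ plus the number of nonzero entries of $n_1,\dots,n_m$. With
sparse storage, evaluating all faces at one point costs $O(N)$. Repeated faces can be
removed by sorting in $O\{N\log(2m)\}$ operations, so we take the faces to be
distinct. The letter $C$ denotes absolute constants, and $\phi$ and $\Phi$ are the
standard normal density and distribution function.

We need some classical facts about a single face \citep{BorodinSalminen2002}. The
possibly defective density of $\tau_j$ is
\begin{equation}\label{eq:levy}
  h_jt^{-3/2}\phi\{f_j(t)\},\qquad f_j(t)=\frac{h_j+\mu_jt}{\sqrt t}.
\end{equation}
For $\mu_j\le0$ its mass is one, and for $\mu_j<0$ its mean is $h_j/|\mu_j|$. For
$\mu_j>0$ it is $e^{-2h_j\mu_j}$ times an inverse Gaussian density. Given $\tau_j=t$,
the process $S_j$ on $[0,t]$ is distributed, for every drift, as the norm of a
three-dimensional Brownian bridge from $(h_j,0,0)$ to the origin
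\citep{Williams1974,Bertoin2003}. The part of $W$ orthogonal to $n_j$ is independent of
$S_j$. The natural time scale of face $j$ is
\begin{equation}\label{eq:scale}
  s_j=\min(h_j^2,\ h_j/\mu_j^-),\qquad \mu_j^-=\max(-\mu_j,0),
\end{equation}
where $h_j/0=\infty$. We set $s_0=H$.

On $\{\tau_j<\infty\}$, consider the mean velocity $V=W_{\tau_j}/\tau_j$. It determines
$\tau_j$, because $n_j\tr V=-h_j/\tau_j-\mu_j$. Change variables in \eqref{eq:levy} and
use that the orthogonal coordinates of $V$ are conditionally $N(0,1/\tau_j)$. This
shows that the projection of $V$ on a $q$-dimensional subspace containing $n_j$ has
density
\begin{equation}\label{eq:velocity}
  (t/2\pi)^{q/2}\exp(-t\norm{v}^2/2),\qquad t=-h_j/(\mu_j+n_j\tr v),
\end{equation}
on the half-space where $t>0$. For $i\ne j$ and $\gamma=h_i/h_j$,
\begin{equation}\label{eq:tie}
  S_i(\tau_j)=S_i(\tau_j)-\gamma S_j(\tau_j)
  =\tau_j\{\mu_i-\gamma\mu_j+(n_i-\gamma n_j)\tr V\}.
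\end{equation}
The affine function in braces is not identically zero, since the faces are distinct.
Hence $S_i(\tau_j)\ne0$ almost surely, and finite passage times are never tied.

\section{A ray sampler}\label{sec:ray}

Call the problem \emph{regular} if
\begin{equation}\label{eq:regular}
  \mu_jt\le h_j/2\qquad\text{for all $j$ and all $t<H$}.
\end{equation}
This holds for every horizon when all $\mu_j\le0$, and in particular without drift. In a
regular problem $\tau$ is finite almost surely. Section~\ref{sec:drift} reduces the
general case to this one.

Draw $G\sim N_d(0,I_d)$ and let the curve $t\mapsto\sqrt t\,G$ take the place of $W$. It
meets face $j$ when $f_j(t)=-n_j\tr G$, which is a quadratic equation in $\sqrt t$. By
\eqref{eq:regular},
\begin{equation}\label{eq:monotone}
  -f_j'(t)=\frac{h_j-\mu_jt}{2t^{3/2}}>0,\qquad 0<t<H,
\end{equation}
so there is at most one solution $t_j$ in $(0,H)$. Put $t_j=\infty$ if there is none, and
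put $t_0=H$. Let $T=t_J$ be the smallest of $t_0,\dots,t_m$. The draw is discarded if
$T=\infty$. Otherwise set $X=\sqrt T\,G$ and keep the draw with probability
\begin{equation}\label{eq:keep}
  p=\frac{h_J}{2(h_J-\mu_JT)}\quad(J\ge1),\qquad p=\frac14\quad(J=0).
\end{equation}
Regularity gives $p\le1$.

A kept draw is completed to a path. Let $\beta$ and $\xi$ be independent standard
Brownian bridges on $[0,1]$, in $\R^d$ and $\R^3$. For $J\ge1$ let $\Pi=I_d-n_Jn_J\tr$,
$a=h_J/\sqrt T$ and $e_1=(1,0,0)$, and define for $0\le u\le1$
\begin{equation}\label{eq:path}
  Y_{uT}=uX+\sqrt T\,(\Pi\beta_u+g_un_J),\qquad
  g_u=\norm{(1-u)ae_1+\xi_u}-(1-u)a.
\end{equation}
For $J=0$ take $\Pi=I_d$ and omit the term $g_un_J$. In this section and the next,
$S_j$ also denotes \eqref{eq:model} evaluated along $Y$.

\begin{lemma}\label{lem:ray}
Let the problem be regular. For $0\le j\le m$ let $A_j$ be the event that $\tau_j$ is
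finite, $\tau_j\le H$, and $S_i(\tau_j)\ge0$ for all $i$. Then
\begin{equation}\label{eq:raylaw}
  P\bigl(\text{the draw is kept},\ J=j,\ Y\in\cdot\,\bigr)
  =\tfrac14P\bigl\{A_j,\ (W_t)_{t\le\tau_j}\in\cdot\,\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $j\ge1$. By \eqref{eq:monotone}, $t_j$ has density
$\phi\{f_j(t)\}(h_j-\mu_jt)/(2t^{3/2})$ on $(0,H)$. Multiplying by \eqref{eq:keep} gives
one quarter of \eqref{eq:levy}. Given $t_j=t$, the vector $\sqrt t\,G$ has component
$-h_j-\mu_jt$ along $n_j$ and independent $N(0,t)$ coordinates orthogonal to $n_j$. This
is the law of $W_{\tau_j}$ given $\tau_j=t$. In particular, finite roots are almost surely
not tied, by \eqref{eq:tie}.

Every $f_i$ is decreasing on $(0,H)$. Hence a finite $t_j$ is the smallest root exactly
when $f_i(t_j)+n_i\tr G\ge0$ for all $i$, which is the restriction that $A_j$ places on
the endpoint. This proves \eqref{eq:raylaw} for $(T,X)$. For $j=0$ the same monotonicity
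applies, and $\sqrt H\,G$ has the law of $W_H$.

Along \eqref{eq:path}, $S_J(uT)=\norm{(1-u)h_Je_1+\sqrt T\xi_u}$, and $\Pi Y$ is an
independent Brownian bridge. For $J=0$, $Y$ itself is a Brownian bridge. In both cases $Y$
has the conditional law of the stopped Brownian path given its duration and endpoint.
\end{proof}

\begin{theorem}\label{thm:exact}
Let the problem be regular. Accept a kept draw if
\begin{equation}\label{eq:accept}
  S_j(t)>0\qquad\text{for all $t\in[0,T]$ and all faces $j\ne J$}.
\end{equation}
Then a draw is kept and accepted with probability exactly $1/4$. Given acceptance,
$(T,X)$ has the law of $(\tau,W_\tau)$.
\end{theorem}

\begin{proof}
Up to a null set, imposing \eqref{eq:accept} turns the event $A_j$ in \eqref{eq:raylaw}
into $\{\tau=\tau_j\}$. Almost surely exactly one of these events occurs. Summing over
$j$ gives one quarter of the law of $(\tau,W_\tau)$.
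\end{proof}

\begin{algorithm}[H]
\caption{Ray sampler for a regular problem}\label{alg:ray}
\begin{enumerate}
\item Draw $G\sim N_d(0,I_d)$ and compute $T$ and $J$. \textbf{If} $T=\infty$, start again.
\item Set $X=\sqrt T\,G$. With probability $1-p$, where $p$ is given by \eqref{eq:keep},
start again.
\item Decide \eqref{eq:accept} by Algorithm~\ref{alg:test}. \textbf{If} it holds,
\textbf{return} $(T,X)$. \textbf{Otherwise} start again.
\end{enumerate}
\end{algorithm}

Steps 1 and 2 cost $O(N)$. Step 3 concerns a continuum of times and is the subject of the
next section.

\section{The acceptance test}

Throughout this section the problem is regular. Given $(J,T,X)$, expand the
$(d+3)$-dimensional bridge $(\beta,\xi)$ in its L\'evy--Ciesielski series. The index
$\nu=2^k+i$, $0\le i<2^k$, contributes an independent standard normal vector $Z_\nu$ times
the tent function of height $2^{-k/2-1}$ on $[i2^{-k},(i+1)2^{-k}]$. The value at the
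midpoint of this interval is therefore determined by $Z_\nu$ and the values at its ends.

Let $\mathcal E$ be a list of $M=m+3$ unit vectors in $\R^{d+3}$. It consists of the three
coordinate directions of $\xi$ and the normalized vectors $\Pi n_j$, which act on $\beta$.
Where $\Pi n_j=0$, a coordinate direction is used instead. All $M$ inner products with a
given vector can be computed in $O(N)$ operations. Put
\[
  \Gamma=\max\Bigl[\log M,\ \sup_{\nu\ge1,\,e\in\mathcal E}
  \bigl\{(e\tr Z_\nu)^2/2-2\log(\nu+1)\bigr\}\Bigr].
\]
The inequality $2\Phi(-y)\le e^{-y^2/2}$ and a union bound give
\begin{equation}\label{eq:gamma}
  P(\Gamma>x)\le Me^{-x}.
\end{equation}
For $0<y\le1$ define
\[
  \psi(y)=[\,y\{\Gamma+\log(1/y)\}]^{1/2},\qquad \omega(y)=100\sqrt T\,\psi(y),
\]
with $\psi(0)=\omega(0)=0$. Since $\Gamma\ge\log4>1$, $\psi$ is increasing and $\psi(y)/y$
is decreasing.

\begin{lemma}\label{lem:modulus}
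The bridges can be generated so that $\Gamma$ is known after an expected $O(N)$
operations, and each $Z_\nu$ is then available on request at an expected cost of $O(N)$.
For every face $j$ and every $w$ in the span of $n_j$ and $n_J$ (of $n_j$ alone if $J=0$),
\begin{equation}\label{eq:modulus}
  \bigl|w\tr\{Y_{u'T}-Y_{uT}-(u'-u)X\}\bigr|\le\norm{w}\,\omega(u'-u),
  \qquad 0\le u<u'\le1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell_\nu^2=2\log\{M(\nu+1)^2\}$, and call $\nu$ exceptional if
$|e\tr Z_\nu|>\ell_\nu$ for some $e\in\mathcal E$. The exceptional coefficients determine
$\Gamma$. To generate them, mark each $\nu$ independently with probability $(\nu+1)^{-2}$.
The probability of no mark in $(\nu,\nu']$ telescopes to
$(\nu+1)(\nu'+2)/\{(\nu+2)(\nu'+1)\}$. The next mark, or its absence, is thus found by
inversion in $O(1)$ operations. The number of marks has mean and variance below one.

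At a marked $\nu$, choose $e$ uniformly from $\mathcal E$ and put
$y=(\ell_\nu^2-2\log U)^{1/2}$ with $U$ uniform. Let $Z$ have component $\pm y$ along $e$,
with a fair sign, and be standard normal orthogonally to $e$. Let $c$ count the entries
$e'$ of $\mathcal E$ with $|Z\tr e'|>\ell_\nu$. With probability $\sqrt{2/\pi}/(yc)$,
declare $\nu$ exceptional and store $Z_\nu=Z$. The signed component has density
$\frac12y\exp\{(\ell_\nu^2-y^2)/2\}$, and $M^{-1}(\nu+1)^{-2}=\exp(-\ell_\nu^2/2)$. Summing
over $e$, the stored vector therefore has the standard normal density restricted to the
exceptional set. Every other $Z_\nu$ is drawn, when requested, from the normal law on the
complement of that set. This is done by rejection, with success probability at least $3/4$.

For \eqref{eq:modulus}, fix $e\in\mathcal E$ and put $y=u'-u$. At level $k$,
\[
  (e\tr Z_\nu)^2\le2\Gamma+4(k+1)\log2\le4(\Gamma+k\log2).
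\]
The level-$k$ part of the series in direction $e$ is thus bounded by $\psi(2^{-k})$ and has
Lipschitz constant at most $2^{k+1}\psi(2^{-k})$. The levels with $2^{-k}\ge y$ contribute
at most $2\psi(y)/(1-2^{-1/2})\le7\psi(y)$ to the increment. The others contribute at most
$2\psi(y)\sum_{i\ge0}2^{-i/2}(1+i/2)^{1/2}\le11\psi(y)$. The increment in direction $e$ is
therefore at most $18\psi(y)$, and $\norm{\xi_{u'}-\xi_u}\le32\psi(y)$.

The map $(b,z)\mapsto\norm{be_1+z}-b$, $b\ge0$, is positively homogeneous, is $1$-Lipschitz
in $z$, and vanishes at $z=0$. With $\theta=(1-u')/(1-u)$ it follows that
\[
  |g_{u'}-g_u|\le\norm{\xi_{u'}-\theta\xi_u}+(1-\theta)\norm{\xi_u}
  \le\norm{\xi_{u'}-\xi_u}+\frac{2y}{1-u}\norm{\xi_u}\le96\psi(y).
\]
The last step uses $\norm{\xi_u}\le32\psi(1-u)$ and the monotonicity of $\psi(y)/y$. Now
split $w$ along $n_J$ and $\Pi n_j$, and note that $96^2+18^2<100^2$.
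\end{proof}

The modulus does not depend on $a$, so a steep approach to face $J$ does no harm. The other
difficulty is a face that almost coincides with face $J$. Such a face is very close to the
path at time $T$, and a direct check could need arbitrarily fine resolution. We therefore
also compare it with face $J$. For $J\ge1$ put
\[
  Q_j=S_j-\frac{h_j}{h_J}S_J,\qquad w_j=n_j-\frac{h_j}{h_J}n_J,
\]
and for $J=0$ put $Q_j=S_j$ and $w_j=n_j$. Then $S_j\ge Q_j$ on $[0,T]$, $Q_j(0)\ge0$ and
$Q_j(T)=S_j(T)$.

Let $\eta_k=\omega(2^{-k})$. A dyadic subinterval of $[0,T]$ of length $T2^{-k}$ is
\emph{cleared} if, for each face $j\ne J$, at least one of the following holds:
\[
  \text{(A)}\ \ S_j>\eta_k\ \text{at both ends},\qquad\qquad
  \text{(B)}\ \ Q_j>\norm{w_j}\eta_k\ \text{at both ends}.
\]

\begin{algorithm}[H]
\caption{Exact test of condition \eqref{eq:accept}}\label{alg:test}
\begin{enumerate}
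\item Generate $\Gamma$. Set $k=0$ and let the list contain the single interval $[0,T]$.
\item Evaluate all faces at the ends of the listed intervals. \textbf{If} $S_j\le0$ at one
of these points for some $j\ne J$, \textbf{return} false.
\item Delete the cleared intervals. \textbf{If} none remains, \textbf{return} true.
\item Replace each remaining interval by its two halves, increase $k$ by one, and go to
step 2.
\end{enumerate}
\end{algorithm}

By \eqref{eq:modulus}, on an interval of level $k$ the functions $S_j$ and $Q_j$ differ from
their linear interpolants by at most $\eta_k$ and $\norm{w_j}\eta_k$. Hence $S_j>0$ on a
cleared interval for all $j\ne J$, and either answer of the test is correct. Moreover, if
the test passes step 2 at level $k$, then
\begin{equation}\label{eq:nowitness}
  S_j>-\eta_k\quad\text{on $[0,T]$ for every face $j$}.
\end{equation}

\begin{lemma}\label{lem:count}
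Let $D$ be the number of intervals examined in one trial of Algorithm~\ref{alg:ray}, with
$D=0$ if step 3 is not reached. Then $P(D>Cx^3)\le Cm^2e^{-x}$ for all $x\ge1$.
\end{lemma}

\begin{proof}
We may assume that $x$ exceeds a large absolute constant. Put $\kappa=e^{-x}$. Fix the value
of $J$ and use Brownian scaling, which does not affect the test, to make $s_J=1$. By
Lemma~\ref{lem:ray}, probabilities for $Y$ are bounded by those for $W$ stopped at
$T=\tau_J$ on the event $A_J$. We first show that, outside probability $Cm\kappa$, this path
has the following five properties.

\medskip\noindent
(i) \emph{$\kappa^2\le T\le\kappa^{-2}$.}

This is trivial for $J=0$. For $J\ge1$, the event $\tau_J<\kappa^2s_J$ requires $n_J\tr W$ to
reach $-h_J/2$ by time $\kappa^2h_J^2$, which has probability at most $4\kappa^2$. For the
upper bound, integrate \eqref{eq:levy} to get
\begin{equation}\label{eq:tail}
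  P(t<\tau_j<\infty)\le h_j/\sqrt t.
\end{equation}
Use this if $s_J=h_J^2$, and Markov's inequality if $s_J=h_J/\mu_J^-=E\tau_J$.

\medskip\noindent
(ii) \emph{If $0<\eta\le\{T/(2x)\}^{1/2}$ and $S_j\le\eta$ somewhere on $[0,T]$, then
$\mu_j\eta\le1$.}

Outside probability $m\kappa$, every $n_j\tr W$ stays above $-h_j/2$ until time
$h_j^2/(8x)$. Suppose that $\mu_j\eta>1$. Regularity gives $h_j>2T/\eta$, and so
$h_j^2>8xT$. Therefore $S_j>h_j/2>T/\eta\ge\eta$ on $[0,T]$.

\medskip\noindent
(iii) \emph{Let $\eta\in[\kappa^9,\kappa^{-1}]$ be a power of two with
$4\eta\le\{T/(2x)\}^{1/2}$. If all $S_j>-\eta$ on $[0,T]$, then the set of $t\le T$ with
$\min_jS_j(t)\le4\eta$ has length at most $Cx\eta^2$.}

By (ii), only faces with $\mu_j\eta\le1$ contribute to this set. Let $\zeta_1$ be the first
time at which one of these faces has $S_j\le4\eta$, and let $\zeta_{i+1}$ be the first such
time from $\zeta_i+\eta^2$ on. Given the past at $\zeta_i$, the face concerned has
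$S_j(\zeta_i+\eta^2)\le-\eta$ with probability at least $\Phi(-6)$. Outside probability
$\kappa^2$, this happens for some $i\le Cx$. The set in question is then covered by $Cx$
intervals $[\zeta_i,\zeta_i+\eta^2]$. There are at most $Cx$ values of $\eta$ to consider.

\medskip\noindent
(iv) \emph{If $S_j>-\kappa^8$ on $[0,T]$, then $S_j>\kappa^8$ on $[0,T-\kappa^{14}]$.}

Let $\zeta$ be the first time at which $S_j\le\kappa^8$. If (iv) fails for $j$, then
$\zeta+\kappa^{14}\le T$, and (ii) with $\eta=\kappa^6$ gives $\mu_j\kappa^{14}\le\kappa^8$.
The Brownian motion $n_j\tr(W_{\zeta+t}-W_\zeta)$ must then stay above $-3\kappa^8$ for a
time $\kappa^{14}$. By the strong Markov property, this has probability at most $3\kappa$.

\medskip\noindent
(v) \emph{$Q_j(T)>\norm{w_j}\kappa^6$ for every face $j\ne J$.}

On $A_J$ we have $Q_j(T)\ge0$. For $J=0$, $Q_j(T)$ is normal with variance one, and failure
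has probability at most $\kappa^6$. Let $J\ge1$. If $w_j=0$, then $Q_j(T)\ne0$ by
\eqref{eq:tie}. Otherwise, by \eqref{eq:tie} and (i), failure confines
$w_j\tr V/\norm{w_j}$ to a fixed interval of length $\kappa^4$. Apply \eqref{eq:velocity} to
the span of $n_J$ and $w_j$, so that $q\le2$. Where (i) holds, that density is at most
$\kappa^{-4}$ times the $N_q(0,\kappa^{-2}I_q)$ density. The probability of failure is thus
at most $\kappa^{-4}\cdot\kappa\cdot\kappa^4=\kappa$.

\medskip
Sum over the $m+1$ values of $J$ and use \eqref{eq:gamma}. Outside probability $Cm^2\kappa$,
a tested path satisfies (i)--(v) and $\Gamma\le x$. The rest of the proof is deterministic.
Let $k^*$ be the first level with $\eta_k\le\kappa^8$. By (i), $1\le k^*\le Cx$. Since
$\eta_{k+1}\ge\eta_k/\sqrt2$,
\begin{equation}\label{eq:eta}
  \eta_k\ge\kappa^9\quad\text{and}\quad
  T2^{-k}\le\eta_k^2\le CxT2^{-k},\qquad k\le k^*.
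\end{equation}

\emph{The test ends by level $k^*$.} Suppose that it passes step 2 at that level and that
(A) fails for some $j\ne J$ on some interval. By \eqref{eq:nowitness}, (iv) and
\eqref{eq:eta}, the interval lies in $[T-2\kappa^{14},T]$. For $uT$ in this range, $u\ge1/2$
and $\omega(1-u)\le C\sqrt x\,\kappa^7$. Using \eqref{eq:modulus}, $Q_j(0)\ge0$ and (v),
\[
  Q_j(uT)\ge uQ_j(T)-\norm{w_j}\,\omega(1-u)
  >\norm{w_j}(\kappa^6/2-C\sqrt x\,\kappa^7)\ge\norm{w_j}\eta_{k^*}.
\]
Thus (B) holds, and all intervals are cleared.

\emph{At most $Cx^2$ intervals are bisected at any level $k<k^*$.} Consider a bisected
interval that contains neither $0$ nor $T$. At one of its ends $uT$, some $S_j$ is at most
$\eta_k$. Put $y=\min(u,1-u)\ge2^{-k}$ and $\ell(v)=(1-v)h_j+vS_j(T)$. The affine function
$\ell$ is nonnegative on $[0,1]$, so \eqref{eq:modulus} gives
\[
  |\ell'|\,y\le\ell(u)\le\eta_k+\omega(y)\le2\omega(y).
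\]
As $\omega(y)/y$ is decreasing, $|\ell'|2^{-k}\le2\eta_k$. A further use of
\eqref{eq:modulus} shows that $S_j\le4\eta_k$ on the whole interval.

If $2^k\le Cx^2$, there is nothing to prove. Otherwise, for $C$ large enough, \eqref{eq:eta}
and \eqref{eq:nowitness} allow us to apply (iii) with the power of two
$\eta\in[\eta_k,2\eta_k)$. The number of bisected intervals is then at most
$2+Cx\eta_k^2/(T2^{-k})\le Cx^2$. Summing over at most $Cx$ levels gives $D\le Cx^3$.
\end{proof}

\begin{theorem}\label{thm:cost}
For every regular problem, Algorithm~\ref{alg:ray} returns an exact draw of $(\tau,W_\tau)$
in at most $CN\log^3(2m)$ expected operations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:count}, the test ends almost surely and $(ED^2)^{1/2}\le C\log^3(2m)$. Each
bisection needs one coefficient $Z_\nu$ and one evaluation of all faces. The number of
attempts used to draw a coefficient is independent of its value, so the expected cost of a
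bisection is $O(N)$. The Cauchy--Schwarz inequality bounds the expected cost of searching the
list of exceptional indices by $C(ED^2)^{1/2}$. One trial therefore costs
$O\{N\log^3(2m)\}$ on average. Theorem~\ref{thm:exact} and Wald's identity complete the proof.
\end{proof}

\section{Arbitrary drift}\label{sec:drift}

Every problem is regular over a short enough horizon, so Algorithm~\ref{alg:ray} can be
restarted repeatedly. This alone gives no uniform bound. The faces may act on $m$ different
time scales, with arbitrarily long gaps between them, and $\tau$ may be infinite. We let a
growing cube stand in for all faces that are far from their own time scale. The next lemma
crosses a gap of any length.

\begin{lemma}\label{lem:cone}
Let $0<t'<t''\le\infty$ and $\lambda>0$ with $\lambda^2t'\ge1+\log(2d)$. Let $W_{t'}$ be
given, with $\norm{W_{t'}}_\infty\le\lambda t'/2$, and let $\zeta$ be the first time after
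$t'$ at which $\norm{W_t}_\infty=\lambda t$. Then $\min(\zeta,t'')$ and, when it is finite,
the position at that time can be sampled exactly in an expected $O(d)$ operations.
\end{lemma}

\begin{proof}
By \eqref{eq:levy}, each of the $2d$ walls is reached with an explicit probability
$\pi_i\le e^{-\lambda^2t'}$, so $\sum_i\pi_i\le1$. Choose ``no wall'' with weight $1$, or wall
$i$ with weight $\pi_i$. In the first case put $t=t''$ and draw $W_t/t$ from its normal law,
taking it to be $0$ if $t=\infty$. In the second case draw the passage time $t$ of that wall,
given that it is finite, by the inverse Gaussian generator of \citet{Michael1976}. Reject if
$t>t''$, and otherwise draw the other coordinates of $W_t$ from their normal law. Accept with
the conditional probability that no wall was touched before $t$. As in
Theorem~\ref{thm:exact}, the accepted draw is exact. The acceptance probability is
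$1/(1+\sum_i\pi_i)\ge1/2$.

The conditional probability is a product over coordinates. By time inversion, $W_s/s$ is a
Brownian bridge in the clock $1/t'-1/s$, and the walls become the constants $\pm\lambda$. Put
$\delta=1/t'-1/t$, so that $\lambda^2/\delta\ge1$. The method of images
\citep{BorodinSalminen2002} gives the factors. A coordinate that moves from $y$ to $z$
contributes zero if $|z|\ge\lambda$, and otherwise
\[
  \sum_{k\in\mathbb Z}(-1)^k
  \exp\Bigl[\frac{(z-y)^2-\{z-2k\lambda-(-1)^ky\}^2}{2\delta}\Bigr].
\]
The coordinate of the chosen wall starts at a distance $c\in[\lambda/2,3\lambda/2]$ from that
wall, and it contributes instead
\[
  \sum_{k\in\mathbb Z}\Bigl(1+\frac{4k\lambda}{c}\Bigr)
  \exp\Bigl\{\frac{c^2-(c+4k\lambda)^2}{2\delta}\Bigr\}.
\]
In both series the terms with $|k|\ge3$ are at most $e^{-|k|}$ in absolute value. A uniform
variate can therefore be compared with the sum after an expected $O(1)$ terms. This is the
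series method \citep{Devroye1986}.
\end{proof}

\begin{theorem}\label{thm:main}
There is an algorithm that, for all faces in \eqref{eq:model} and every $H\in(0,\infty]$,
returns an exact draw of $\tau$ and, when $\tau<\infty$, of $W_\tau$ jointly with it. Its
expected number of operations is at most $Cmd\log^5(2md)$.
\end{theorem}

\begin{proof}
We construct a run that simulates $W$ exactly up to a stopping time no later than $\tau$.
The run has the stated expected cost, and it reaches $\tau$ with probability at least $1/2$.
If it stops earlier, we start a new run from the state reached. The theorem then follows from
the strong Markov property.

\medskip\noindent\emph{The schedule.}
Put
\[
  \Lambda=\{20\log(2md)\}^{1/2},\qquad r=\lceil\log_2(64\sqrt d\,\Lambda)\rceil .
\]
Call face $j$ escaping if $h_j\mu_j\ge1/16$. Let $H_*$ be the minimum of $H$ and of $64s_j$
over the faces that are not escaping. Each such face satisfies
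\begin{equation}\label{eq:early}
  P(\tau_j>64s_j)\le1/4.
\end{equation}
If $s_j=h_j/\mu_j^-$, this is Markov's inequality. If $s_j=h_j^2$, it follows from
\eqref{eq:tail} and $P(\tau_j=\infty)\le1-e^{-1/8}$.

Divide time into windows $(4^{k-1},4^k]$, $k\in\mathbb Z$, and let
$k_j=\lfloor\log_4s_j\rfloor$. Face $j$ is awake in window $k$ if $|k-k_j|\le r$. A window is
busy if some face is awake in it. The other windows form at most $m+1$ maximal gaps
$(4^p,4^q]$, with $p=-\infty$ for the first gap and $q=\infty$ for the last. Define the
nondecreasing function
\[
  b(t)=\begin{cases}
  \Lambda2^k&\text{in busy window $k$},\\
  2\Lambda\min(2^{-p}t,\,2^q)&\text{in the gap $(4^p,4^q]$}.
  \end{cases}
\]
We impose two kinds of auxiliary constraint, called guards. The first is the cube
$\norm{W_t}_\infty<b(t)$. The second applies in busy window $k$ to each awake face with
$\mu_j\ge4\Lambda2^{-k}$, and replaces that face by the driftless constraint
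$\Lambda2^k+n_j\tr W_t>0$. The run stops at the first zero of an awake face that has not been
replaced, at the first failure of a guard, or at $H_*$, whichever comes first. A guard that
is already violated when its window opens stops the run at that moment.

\medskip\noindent\emph{No zero is missed.}
A replaced face has $S_j\ge h_j$ as long as its guard holds. Before face $j$ wakes, we have
$\mu_j^-t\le h_j/4$ and
\[
  \norm{W_t}\le\sqrt d\,b(t)\le\sqrt d\,\Lambda2^{k_j-r}\le h_j/64,
\]
so $S_j>0$. Since $r\ge6$, the run can outlast the awake period of face $j$ only if that face
is escaping. In that case $2^{k_j}>h_j/2$. For $t>4^{k_j+r}$ we have
$b(t)\le2\Lambda2^{-k_j-r}t$, and hence
\[
  \norm{W_t}\le4\sqrt d\,\Lambda2^{-r}t/h_j\le t/(16h_j)\le\mu_jt .
\]
Again $S_j>0$. The run therefore stops no later than $\tau$.

\medskip\noindent\emph{The run reaches $\tau$ with probability at least $1/2$.}
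Count each linear piece of each wall of the cube as one guard. There are at most
\[
  (2d+1)m(2r+1)+4d(m+1)\le md(6r+11)
\]
guards. Each fails with probability at most $e^{-\Lambda^2/2}=(2md)^{-10}$, by the reflection
principle, applied after time inversion for the sloping walls. The sum of these probabilities
is below $1/4$. By \eqref{eq:early}, the probability of stopping at $H_*<\tau$ is also at
most $1/4$.

\medskip\noindent\emph{Cost of the gaps.}
On the part of a gap where $b$ is sloping, use Lemma~\ref{lem:cone} with $t'=4^p$ and
$\lambda=2\Lambda2^{-p}$. Its assumptions hold because $\lambda^2t'=4\Lambda^2$ and the
preceding window ends with $\norm{W_{t'}}_\infty<\Lambda2^p$. If $H_*=\infty$ and the walls of
the last gap are never reached, report $\tau=\infty$. On the part where $b$ is constant, make
one call to Algorithm~\ref{alg:ray} with the $2d$ walls as faces. The gaps cost
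$O\{md\log^3(4d)\}$ in total.

\medskip\noindent\emph{Cost of the busy windows.}
In busy window $k$, call Algorithm~\ref{alg:ray} repeatedly from the current state. Its faces
are the guards and the awake faces that have not been replaced. As horizon take the largest
$\Delta$ that makes the problem regular and goes neither beyond the window nor beyond $H_*$.
Except possibly in the last call, $\Delta=S_j/(2\mu_j)$ for some face with
$0<\mu_j<4\Lambda2^{-k}$, where $S_j$ is its current value.

If $S_j\mu_j\ge1$, then $\Delta\ge4^k/(32\Lambda^2)$. There are at most $C\Lambda^2$ such calls
in the window. If $S_j\mu_j<1$, then $\Delta>S_j^2/2$. After time $\Delta$, the unstopped value
of this face is normal with mean $3S_j/2$ and variance $\Delta$, so the run stops during the
call with probability at least $\Phi(-3)$. The expected number of these calls is at most
$1/\Phi(-3)$.

Let $m_k\ge1$ be the number of faces awake in window $k$. The walls of the cube have only $2d$
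nonzero entries in all. By Theorem~\ref{thm:cost}, each call has conditional expected cost at
most $Cm_kd\log^3(2md)$, whatever the current state. Since $\sum_km_k=m(2r+1)$, the busy
windows cost at most
\[
  Cmd\,r\Lambda^2\log^3(2md)\le Cmd\log^5(2md).
\]
This also covers sorting the $k_j$ and listing the schedule.
\end{proof}

The factor $md$ cannot be avoided for dense input. Suppose that the vectors $n_j$ are supplied
as an array without normalization, and that $\tau<\infty$ almost surely. By
\eqref{eq:velocity} and the normality of $W_H$, all coordinates of $W_\tau$ are almost surely
nonzero. Suppose that an exact sampler left some entry unread with positive probability.
Replacing that entry by a large number of suitable sign would make the sampler return, with
positive probability, a point at which some $S_j<0$. Every exact sampler must therefore read
all $md$ entries.

\begin{corollary}\label{cor:more}
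For arbitrary faces in \eqref{eq:model}, the following can be sampled exactly.
\begin{enumerate}
\item[(a)] The vector $(\tau_1,\dots,\tau_m)$, jointly with $W_{\tau_j}$ for its finite entries,
in at most $Cm^2d\log^5(2md)$ expected operations.
\item[(b)] For $H<\infty$ and any $z\in\R^d$, the pair $(\tau,W_\tau)$ conditionally on
$W_H=z$, in at most $Cmd\log^5(2md)$ expected operations.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:main} with $H=\infty$, delete the face that was reached, and
continue from the current state. Stop when no face remains or when the sampler returns
$\infty$. For (b), write the bridge as $W_t=(t/H)z+(1-t/H)\widetilde W_s$, where $s=tH/(H-t)$
and $\widetilde W$ is a standard Brownian motion. Then
\[
  S_j(t)=(1-t/H)\bigl\{h_j+s\,(h_j+\mu_jH+n_j\tr z)/H+n_j\tr\widetilde W_s\bigr\}.
\]
Apply Theorem~\ref{thm:main} to the faces in braces, with an infinite horizon. The outcome
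$s=\infty$ corresponds to $\tau=H$.
\end{proof}

Part (b) gives an exact draw of the event that a Brownian bridge has crossed at least one of
several correlated barriers. This is the event whose probability is approximated by
\citet{Gobet2000} and bounded by \citet{Shevchenko2003}.

\section{Discussion}

The low cost of the chord sampler does not depend on the Poisson kernel being explicit. In a
convex polyhedron, one random ray still proposes the Brownian exit with a fixed acceptance
probability, and the correction can be made exactly without evaluating the exit density. The
resulting cost bound depends only on the numbers of barriers and factors.

Unlike the chord sampler, the method has a rejection loop. Its guarantees concern expected
cost in exact real arithmetic, and they cover constant coefficients and linear barriers. We
have not implemented it, and neither the constants nor the powers of the logarithm have been
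optimized. Whether the logarithmic factor can be removed altogether remains open.

\end{document}
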